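\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\dto}{\xrightarrow{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Sharp thresholds for nonsense correlation in mean-field Ising models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bhattacharya, Mukherjee and Ogburn (2024) proved that on a dense regular graph with a spectral gap, the sample correlation of two independent Ising models has the same normal limit as for i.i.d.\ data, at all temperatures. We determine how far each of the three hypotheses can be relaxed. For graphs with a spectral gap whose degrees are all $(1+o(1))d$, with $d\gg\log^2n$, we find the low-temperature null distribution: it is a symmetric mixture of two normals. When moreover $d\gg n^{1/4}$, the i.i.d.\ limit holds at all temperatures exactly when the coefficient of variation of the degrees is $o(n^{-1/4})$. For regular graphs with a gap, degree $d\gg n^{1/4}$ suffices, and we construct counterexamples with $d\asymp n^{1/4}$. For dense regular graphs, a gap much larger than $n^{-1/2}$ is necessary and sufficient. On Erd\H{o}s--R\'enyi graphs of mean degree $d\gg\log^2n$, the usual correlation test is asymptotically valid at all temperatures if and only if $d\gg\sqrt n$. For $\log^2n\ll d\ll\sqrt n$, its type I error tends to one when both temperatures are low.
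\end{abstract}
\maketitle

\section{Introduction}

Two independent random vectors can look strongly correlated when each has dependent coordinates. Yule \cite{yule} described this for time series, and Ernst, Shepp and Wyner \cite{esw} computed the variance of the correlation between independent Wiener processes. Lee and Ogburn \cite{lo} drew attention to the same danger for observations on a social network.

A limit theory for Markov random fields was begun by Bhattacharya, Mukherjee and Ogburn \cite{bmo}. For high-temperature Ising models on lattices, they showed that the sample correlation $\rho_n$ is overdispersed. On dense regular graphs that converge to a graphon with a spectral gap, they found no such effect: $\sqrt n\rho_n\dto N(0,1)$ at all temperatures \cite[Theorem 4]{bmo}. Their argument needs exact regularity unless one of the two vectors follows the Curie--Weiss model. They leave open the case of dense Erd\H{o}s--R\'enyi graphs, and they anticipate that the conclusion may fail without a gap.

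More is known about linear statistics of a single Ising model. Deb and Mukherjee \cite{dm} proved Curie--Weiss fluctuations for the low-temperature magnetization on well-connected, nearly regular graphs of degree $d\gg\sqrt n$; see also \cite{kls}. Their examples show that the magnetization can shift when $d\asymp\sqrt n$, or, in an external field, when the coefficient of variation of the degrees has order $n^{-1/4}$. General linear statistics \cite{ldm,bcm} and overlaps on sparse random graphs \cite{desanctis} have been studied at high temperature. Pure states on Erd\H{o}s--R\'enyi graphs of bounded mean degree are studied in \cite{ckrzz}, and weakly joined blocks in \cite{ll}. To our knowledge, \cite[Theorem 4]{bmo} remains the most general result on $\rho_n$ for two models on a common mean-field graph at low or critical temperature.

In this paper we locate the point at which each hypothesis of that theorem becomes necessary. Let $\sigma$ be the coefficient of variation of the degrees and $g$ the spectral gap. The table gives conditions for $\sqrt n\rho_n\dto N(0,1)$ to hold at all temperatures.

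\begin{center}\small
\begin{tabular}{lll}
\hline
Class of graphs & Condition & Sharpness\\
\hline
All degrees $(1+o(1))d$, $d\gg n^{1/4}$, fixed gap & $\sigma\ll n^{-1/4}$ & necessary and sufficient\\
Erd\H{o}s--R\'enyi, mean degree $d\gg\log^2n$ & $d\gg n^{1/2}$ & necessary and sufficient\\
$d$-regular, fixed gap & $d\gg n^{1/4}$ & counterexample at $d\asymp n^{1/4}$\\
Dense and regular & $g\gg n^{-1/2}$ & necessary and sufficient\\
\hline
\end{tabular}
\end{center}

The first three thresholds have a common source. At low temperature each vector chooses a phase, and some vertices follow that phase more faithfully than others. The graph decides which vertices these are, so it acts as a confounder. Unequal degrees are enough to cause this. Perhaps more surprisingly, so are unequal numbers of triangles in an exactly regular graph. The fourth threshold comes from fluctuations at the critical temperature.

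\section{Setting}

Let $Q=Q_n$ be a symmetric $n\times n$ matrix with nonnegative entries, zero diagonal and $\one^\top Q\one=n$. For a graph, $Q$ is the adjacency matrix divided by the average degree, as in \cite{bmo}. The Ising model at inverse temperature $\beta\ge0$ is
\[
\PP_{\beta,Q}(x)=Z^{-1}\exp\big(\tfrac\beta2x^\top Qx\big),\qquad x\in\{\pm1\}^n.
\]
We observe independent $X\sim\PP_{\beta_1,Q}$ and $Y\sim\PP_{\beta_2,Q}$, where $\beta_1,\beta_2$ are fixed. With $J=I-\one\one^\top/n$, the sample covariance and correlation are
\[
T_n=\frac1nX^\top JY,\qquad \rho_n=\frac{T_n}{\sqrt{(1-\bar X^2)(1-\bar Y^2)}},
\]
where $0/0=0$. Let $m=m(\beta)$ be the largest root of $m=\tanh(\beta m)$, and put $\kappa=\beta(1-m^2)$. Then $m>0$ exactly when $\beta>1$, and $\kappa<1$ unless $\beta=1$. A subscript $k\in\{1,2\}$ refers to $\beta_k$. We say that \emph{universality holds at} $(\beta_1,\beta_2)$ if
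\[
\sqrt nT_n\dto N\big(0,(1-m_1^2)(1-m_2^2)\big)\quad\text{and}\quad\sqrt n\rho_n\dto N(0,1).
\]
The \emph{naive test} is the two-sided test that compares $\sqrt n\rho_n$ with $N(0,1)$ at a fixed level in $(0,1)$.

We write $\|\cdot\|$ for the Euclidean and operator norms. Irregularity, sparsity and connectivity are measured by
\[
\delta=Q\one-\one,\qquad\sigma^2=\|\delta\|^2/n,\qquad\alpha=\max_{i,j}Q_{ij},\qquad g=1-\lambda_2(Q),
\]
where $\lambda_2$ is the second largest eigenvalue. For a graph, $1/\alpha$ is the average degree.

\section{Results for mean-field graphs}

We work with the following assumptions, which are implied by those of \cite[Theorem 4]{bmo}.

\begin{ass}\label{a1} $\|\delta\|_\infty\to0$.\end{ass}
\begin{ass}\label{a2} $\alpha\log^2n\to0$.\end{ass}
\begin{ass}\label{a3} $\liminf_{n\to\infty}g>0$.\end{ass}

\subsection{The null distribution}
For $\beta\ne1$ let $R=(I-\kappa Q)^{-1}$, which has bounded norm for large $n$. For $\beta>1$ define vectors $\mu,\ell,w$ by
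\[
\mu=\E_{\beta,Q}[X\mid\bar X>0],\qquad \ell_i=\sum_{j\ge2}\kappa^{j-1}(Q^j)_{ii},\qquad w=R(\delta-\ell).
\]
Thus $\ell_i$ is a weighted count of closed walks at $i$. It plays the role of the Onsager correction in the TAP equations \cite{tap}. We write $\mu^{(k)},w^{(k)}$ for the vectors at $\beta_k$, and $\mathcal M(b)=\frac12N(-b,1)+\frac12N(b,1)$.

\begin{thm}\label{t:law}
Suppose Assumptions \ref{a1}--\ref{a3} hold.
\begin{enumerate}
\item[(i)] If $\min(\beta_1,\beta_2)<1$, universality holds.
\item[(ii)] Let $\beta_1,\beta_2>1$, and put
\[
b_n=\frac{\mu^{(1)\top}J\mu^{(2)}}{\sqrt{n(1-m_1^2)(1-m_2^2)}},\qquad
\gamma=\beta_1\beta_2m_1m_2\sqrt{(1-m_1^2)(1-m_2^2)}.
\]
One can couple $(X,Y)$ with a Rademacher variable $s_n$ and a variable $W_n\dto N(0,1)$ independent of $s_n$ so that, with probability tending to one,
\[
\sqrt nT_n=\sqrt{(1-m_1^2)(1-m_2^2)}\,s_n(W_n+b_n),\qquad
\sqrt n\rho_n=(1+o_\PP(1))\,s_n(W_n+b_n).
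\]
Moreover,
\begin{equation}\label{e:bn}
b_n=\frac{\gamma}{\sqrt n}\,w^{(1)\top}Jw^{(2)}+o\big(\sqrt n(\sigma^2+\alpha^2)\big).
\end{equation}
\end{enumerate}
\end{thm}

In case (ii), universality holds if and only if $b_n\to0$. If $|b_n|\to b\in(0,\infty)$, then $\sqrt n\rho_n\dto\mathcal M(b)$ and the naive test is anticonservative at every level. If $|b_n|\to\infty$, its type I error tends to one.

\subsection{Irregular graphs}
Our first threshold replaces exact regularity.

\begin{thm}\label{t:reg}
Suppose Assumptions \ref{a1} and \ref{a3} hold and $\alpha=o(n^{-1/4})$. The following are equivalent:
\begin{enumerate}
\item[(a)] universality holds at all $\beta_1,\beta_2\ge0$;
\item[(b)] universality holds at some pair $\beta_1,\beta_2>1$;
\item[(c)] $\sigma=o(n^{-1/4})$.
\end{enumerate}
More precisely, for $\beta_1,\beta_2>1$,
\begin{equation}\label{e:irr}
b_n=(\gamma+o(1))\frac{\delta^\top R_1R_2\delta}{\sqrt n}+o(1),\qquad \delta^\top R_1R_2\delta\asymp n\sigma^2.
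\end{equation}
\end{thm}

The balanced complete bipartite graph is one of the examples in \cite{bmo}. Give its parts sizes $n/2\pm(\tau+o(1))n^{3/4}$ instead, with $\tau>0$. The graphon limit is unchanged, but $\sigma\sim2\tau n^{-1/4}$ and $\|Q\delta+\delta\|=o(\|\delta\|)$. Hence for $\beta_1,\beta_2>1$,
\[
\sqrt n\rho_n\dto\mathcal M\Big(\frac{4\gamma\tau^2}{(1+\kappa_1)(1+\kappa_2)}\Big).
\]

The next result confirms the extension to dense Erd\H{o}s--R\'enyi graphs expected in \cite{bmo}, and finds where it ends.

\begin{corollary}\label{c:er}
Let the graph be $G(n,d/n)$ with $d/\log^2n\to\infty$. The following limits hold conditionally on the graph, in probability, and hence also unconditionally.
\begin{enumerate}
\item[(i)] If $d/\sqrt n\to\infty$, universality holds at all $\beta_1,\beta_2\ge0$.
\item[(ii)] If $d/\sqrt n\to\tau\in(0,\infty)$ and $\beta_1,\beta_2>1$, then $\sqrt n\rho_n\dto\mathcal M(\gamma/\tau)$.
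\item[(iii)] If $d/\sqrt n\to0$ and $\beta_1,\beta_2>1$, then $d\rho_n$ converges in law to the uniform distribution on $\{-\gamma,\gamma\}$. The type I error of the naive test tends to one.
\end{enumerate}
\end{corollary}

\subsection{Sparse regular graphs}
On a regular graph, $\ell$ changes the local means by $O(1/d)$. Centering removes the part of this change that is common to all vertices, and the remainder enters \eqref{e:bn} quadratically. The threshold for the correlation is therefore the square root of the threshold in \cite{dm} for the magnetization.

\begin{thm}\label{t:deg}
\begin{enumerate}
\item[(i)] On $d$-regular graphs satisfying Assumption \ref{a3} and $d/n^{1/4}\to\infty$, universality holds at all $\beta_1,\beta_2\ge0$.
\item[(ii)] Fix $\lambda\in(0,1)$, $a\in(0,1/4]$ and $\tau>0$. There is a sequence of $d$-regular graphs with $n\to\infty$, $d\sim\tau n^a$ and $\lambda_2(Q)\le\lambda$ such that, for all $\beta_1,\beta_2>1$,
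\[
b_n\sim\gamma'\sqrt n/d^2\quad\text{for some }\gamma'=\gamma'(\beta_1,\beta_2,\lambda)>0.
\]
If $a=1/4$, then $\sqrt n\rho_n\dto\mathcal M(\gamma'/\tau^2)$. If $a<1/4$, the type I error of the naive test tends to one.
\end{enumerate}
\end{thm}

Since these graphs are regular, adjusting for degree cannot remove the association. The threshold is a worst-case one: on vertex-transitive graphs $\mu$ is constant, so $b_n=0$.

\subsection{Graphs with a vanishing spectral gap}
For dense regular graphs, graphon convergence can be dropped and the gap condition can be made exact.

\begin{thm}\label{t:gap}
Suppose $Q\one=\one$ and $\alpha=O(1/n)$. Universality holds at all $\beta_1,\beta_2\ge0$ if and only if $\sqrt n\,g\to\infty$. If $g=O(n^{-1/2})$ and $\beta_1=\beta_2=1$, then $\sqrt n\rho_n$ is tight and each of its subsequential limits has variance greater than one.
\end{thm}

For example, join two cliques of size $n/2$ by a $k$-regular bipartite graph with $k\le n/4$. Then $g\asymp k/n$, so universality at all temperatures is equivalent to $k\gg\sqrt n$.

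\section{Proofs}

Throughout, $n$ is large, and $c,C$ are positive constants independent of $n$. A quantity is \emph{negligible} if it is $O(n^{-j})$ for every $j$. Unless we say otherwise, we suppose that either Assumptions \ref{a1}--\ref{a3} hold, or
\begin{equation}\label{e:dense}
\delta=0,\qquad\alpha=O(1/n),\qquad\sqrt n\,g\to\infty.
\end{equation}
In both cases Assumptions \ref{a1} and \ref{a2} hold, $\|Q\|\le1+o(1)$, and each row $Q_i$ satisfies $\|Q_i\|^2\le2\alpha$.

For a single model $X\sim\PP=\PP_{\beta,Q}$, set
\[
h=QX,\qquad\phi(y)=\tanh(\beta y),\qquad\xi=X-\phi(h),
\]
where functions act coordinatewise. Let $\PP^+=\PP(\cdot\mid\bar X>0)$ if $\beta>1$, and $\PP^+=\PP$ otherwise. Let $\mu$ and $\Sigma$ be the mean and covariance of $X$ under $\PP^+$.

We use one known concentration bound. For bounded row sums,
$\PP(|a^\top\xi|>t)\le2\exp(-ct^2/\|a\|^2)$ for all $a\ne0$ and $t>0$. This comes from Chatterjee's exchangeable pairs method \cite{chatterjee}; see \cite[Lemma 2.1(b)]{dm}. Since $\E\xi=0$, it gives
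\begin{equation}\label{e:subg}
\E e^{a^\top\xi}\le e^{C\|a\|^2}\qquad(a\in\mathbb R^n).
\end{equation}

The next four lemmas are proved in the Appendix. The first is the main estimate. Averaged versions of it appear in \cite[Lemma 2.2]{dm}, but we need control at every vertex.

\begin{lemma}\label{l:field}
For every $\varepsilon>0$, the probability $\PP(\bar X\ge0,\ \|h-m\one\|_\infty>\varepsilon)$ is negligible. For $\beta\le1$, only Assumptions \ref{a1} and \ref{a2} are needed.
\end{lemma}

As $\bar h=\bar X+\delta^\top X/n$, symmetry shows that $\PP(||\bar X|-m|>\varepsilon)$ is negligible too. In particular, the two limits in the definition of universality are equivalent.

For $f:\{\pm1\}^n\to\mathbb C$, let $\partial_if$ be half the difference between its values at $x_i=1$ and $x_i=-1$. Conditioning on the other spins gives $\E[\xi_if]=\E[(1-\phi(h_i)^2)\partial_if]$. When $\beta>1$, apply this to $f\cdot1\{\bar x>0\}$ and note that $\PP(|\bar X|\le2/n)$ is negligible. For every $\beta$ we obtain
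\begin{equation}\label{e:ibp}
\E^+[\xi_if]=\E^+[(1-\phi(h_i)^2)\partial_if]+(\text{negligible})\cdot\|f\|_\infty,
\end{equation}
uniformly in $i$ and $f$. There is no error term if $\beta\le1$.

\begin{lemma}\label{l:moments}
If $\beta\ne1$, then $\|\Sigma-(1-m^2)R\|\to0$ and, uniformly in $a$,
\begin{equation}\label{e:lin}
\Var^+\big(a^\top(I-\kappa Q)X-a^\top\xi\big)=o(\|a\|^2).
\end{equation}
If $\beta>1$, then $\|\ell\|_\infty\le C\alpha$ and $\|\mu-m\one-\kappa mw\|=o(\sqrt n(\sigma+\alpha))$. In particular,
\begin{equation}\label{e:Jmu}
\|J\mu\|^2\le Cn(\sigma^2+\alpha^2).
\end{equation}
\end{lemma}

\begin{lemma}\label{l:clt}
Let $a=a^{(n)}$ be deterministic, with $\|a\|_\infty\le2/\sqrt n$, $\|a\|^2\to v$ and $\|Qa\|\to0$. Under $\PP^+$ we have $a^\top\xi\dto N(0,(1-m^2)v)$. If $\beta\ne1$, then $a^\top(X-\mu)$ has the same limit.
\end{lemma}

\begin{lemma}\label{l:crit}
Let $\beta=1$ and $\sigma+\alpha=o(n^{-1/4})$. Then $JX=M\xi+r$, where $\|r\|^2=o_\PP(\sqrt n)$ and $M$ is a deterministic symmetric matrix of bounded norm. Uniformly in $a\perp\one$, it satisfies $\|Ma-a\|\le C\|Qa\|+o(\|a\|)$.
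\end{lemma}

Primes on $\xi$ and $r$ will denote the corresponding vectors for $Y$.

\subsection{Proof of Theorem \ref{t:law}}
Put $a=JY/\sqrt n$, so that $\sqrt nT_n=a^\top X$ and $\|a\|_\infty\le2/\sqrt n$. By Lemma \ref{l:field}, in probability,
\begin{equation}\label{e:a}
\|a\|^2=1-\bar Y^2\to1-m_2^2,\qquad\|Qa\|\le\|QY-\bar Y(\one+\delta)\|_\infty\to0.
\end{equation}
Passing to almost surely convergent subsequences, we may apply Lemma \ref{l:clt} conditionally on $Y$. If $\beta_1<1$, then $\mu^{(1)}=0$ and universality follows. By symmetry this proves (i).

For (ii), up to negligible total variation distance, each of $X,Y$ is an independent Rademacher sign times a draw from its measure $\PP^+$. Let $s_n$ be the product of the signs. For the two draws from $\PP^+$,
\[
\sqrt nT_n=a^\top(X-\mu^{(1)})+\frac{(J\mu^{(1)})^\top(Y-\mu^{(2)})}{\sqrt n}+\frac{\mu^{(1)\top}J\mu^{(2)}}{\sqrt n}.
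\]
The first term tends to $N(0,(1-m_1^2)(1-m_2^2))$. The second is centered and has variance $O(\sigma^2+\alpha^2)=o(1)$ by Lemma \ref{l:moments}. Take $W_n$ to be their sum divided by $\sqrt{(1-m_1^2)(1-m_2^2)}$. This gives the representation of $T_n$, and that of $\rho_n$ follows from $\bar X^2\to m_1^2$ and $\bar Y^2\to m_2^2$. Finally, substitute the expansion of $\mu$ from Lemma \ref{l:moments} and use $\|w\|\le C\sqrt n(\sigma+\alpha)$ to obtain \eqref{e:bn}.\qed

\subsection{Proof of Theorem \ref{t:reg}}
Let $\beta_1,\beta_2>1$. Since $\|\ell\|\le C\sqrt n\alpha$,
\[
w^{(1)\top}Jw^{(2)}=\delta^\top R_1JR_2\delta+O(n\sigma\alpha+n\alpha^2).
\]
The error, divided by $\sqrt n$, is $o(1+\sqrt n\sigma^2)$. We have $(1-\kappa)R\one=\one+\kappa R\delta$ and $\one^\top\delta=0$, so $\one^\top R\delta=O(n\sigma^2)$. Replacing $J$ by $I$ therefore costs $O(n\sigma^4)=o(n\sigma^2)$. The matrix $R_1R_2$ is a function of $Q$ with eigenvalues in $[1/4,C]$. This proves \eqref{e:irr}, and so universality at any pair $\beta_1,\beta_2>1$ is equivalent to (c).

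It remains to assume (c) and treat $\beta_2=1\le\beta_1$. Write $JY=M\xi'+r'$ as in Lemma \ref{l:crit}. If $z\perp\one$ is independent of $Y$ and $\|z\|^2=o_\PP(\sqrt n)$, then \eqref{e:subg} gives
\begin{equation}\label{e:small}
\sqrt n\,|a^\top z|\le|(Mz)^\top\xi'|+\|z\|\|r'\|=o_\PP(\sqrt n).
\end{equation}
If $\beta_1>1$, draw $X$ from $\PP^+$ and write $a^\top X=a^\top(X-\mu^{(1)})+a^\top J\mu^{(1)}$. The last term vanishes by \eqref{e:Jmu} and \eqref{e:small}. Lemma \ref{l:clt} gives the required limit, which is unchanged by the random sign of the phase.

If $\beta_1=1$, write $a^\top X=a^\top\xi+(Ma-a)^\top\xi+a^\top r$. The second term vanishes by \eqref{e:subg} and \eqref{e:a}, and the third by \eqref{e:small}. Lemma \ref{l:clt} again applies.\qed

\medskip
\noindent\textbf{Proof of Corollary \ref{c:er}.}
Put $p=d/n$. The scalar and matrix Bernstein inequalities \cite{tropp} show that, in probability, all degrees $d_i$ are $(1+o(1))d$ and $\|Q-\one\one^\top/n\|\to0$. The sum $\sum_i(d_i-(n-1)p)^2$ has mean $n(n-1)p(1-p)$. Its variance is $O(nd^2)$, because each summand has variance $O(d^2)$ and distinct summands have covariance at most $p$. Centering at the average degree instead changes the sum by $O_\PP(d)$. Hence
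\[
\alpha=\frac{1+o_\PP(1)}d,\qquad\sigma^2=\frac{1-p+o_\PP(1)}d.
\]
Along subsequences we may take all these limits to be almost sure. Then Assumptions \ref{a1}--\ref{a3} hold, and (i) follows from Theorem \ref{t:reg}.

If $d=O(\sqrt n)$, then $\alpha=o(\sigma)$. Also $\|Q\delta\|=o(\|\delta\|)$, because $\delta\perp\one$. Thus $\|w-\delta\|=o(\|\delta\|)$, and \eqref{e:bn} gives $b_n\sim\gamma\sqrt n/d$. Parts (ii) and (iii) follow from Theorem \ref{t:law}.\qed

\subsection{Proof of Theorem \ref{t:deg}}
Part (i) is Theorem \ref{t:reg} with $\sigma=0$. For (ii) we use the Ramanujan graphs of \cite{lps}. For each prime $q\equiv1\pmod4$, these are arbitrarily large vertex-transitive $(q+1)$-regular graphs whose second adjacency eigenvalue is at most $2\sqrt q$. Fix $q$ with $(2\sqrt q+1)/(q+1)\le\lambda$, and let $H$ be such a graph on $N\to\infty$ vertices.

Let $F$ be the disjoint union of the clique $K_{f+1}$ and the complete bipartite graph $K_{f,f}$. It is $f$-regular and has $3f+1$ vertices. Replace each vertex of $H$ by a copy of $F$, and join copies completely along the edges of $H$. The resulting graph has $n=N(3f+1)$ vertices and is regular of degree $d=(q+1)(3f+1)+f$. Taking $f$ asymptotic to a suitable multiple of $N^{a/(1-a)}$ gives $d\sim\tau n^a$.

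Let $U$ be the orthogonal projection onto constants in $\mathbb R^{3f+1}$. For $j\ge1$, the adjacency matrix $A$ satisfies
\begin{equation}\label{e:power}
A^j=\big((3f+1)A_H+fI\big)^j\otimes U+I\otimes(A_F^j-f^jU).
\end{equation}
This is the definition when $j=1$, and it extends to all $j$ because $A_FU=UA_F=fU$. In particular $\lambda_2(A)\le2\sqrt q(3f+1)+f\le\lambda d$, so Assumptions \ref{a1}--\ref{a3} hold.

The first term of \eqref{e:power} has constant diagonal by transitivity. The diagonal of $A_F^j$ equals $(f^j+(-1)^jf)/(f+1)$ on the clique and $f^{j-1}1\{j\text{ even}\}$ on the bipartite part. Let $z$ be the indicator vector of all clique vertices. Then $J\ell=\Delta Jz$ for a scalar $\Delta$. With $\epsilon=\lim f/d=1/(3q+4)$, dominated convergence gives
\[
d\Delta\longrightarrow\sum_{j\ge3,\ j\text{ odd}}(\kappa\epsilon)^{j-1}=\frac{\kappa^2\epsilon^2}{1-\kappa^2\epsilon^2}.
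\]
The vector $Jz$ sums to zero on each copy of $F$ and is constant on its components. Hence $QJz=(f/d)Jz$, and $Jw=-\Delta Jz/(1-\kappa f/d)$. Since $\|Jz\|^2/n\to2/9$, formula \eqref{e:bn} yields $b_n\sim\gamma'\sqrt n/d^2$ with
\[
\gamma'=\frac{2\gamma}9\prod_{k=1}^2\frac{\kappa_k^2\epsilon^2}{(1-\kappa_k^2\epsilon^2)(1-\kappa_k\epsilon)}>0.
\]
Theorem \ref{t:law} completes the proof.\qed

\subsection{Proof of Theorem \ref{t:gap}}
The proofs of Theorems \ref{t:law} and \ref{t:reg} use Assumption \ref{a3} only through the four lemmas. These also hold under \eqref{e:dense}, which proves sufficiency.

Now assume only $\delta=0$ and $\alpha=O(1/n)$. Let $\beta_1=\beta_2=1$ and $t=\tanh(h)$. Taking the inner product of $h-Qt=Q\xi$ with $t$ and using \eqref{e:ibp},
\[
\E\,t^\top(h-t)+\E\,t^\top(I-Q)t=\sum_{i,j}Q_{ij}\E[(1-t_j^2)\partial_jt_i]\le\|Q\|_F^2\le C.
\]
As $|h_i|\le1$, we have $t_i(h_i-t_i)\ge ch_i^4$. Consequently
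\begin{equation}\label{e:energy}
\E\|h\|_4^4\le C,\qquad g\,\E\|Jt\|^2\le C.
\end{equation}
With $t'=\tanh(QY)$ and $a=JY/\sqrt n$,
\[
\sqrt nT_n=a^\top\xi+n^{-1/2}(Jt)^\top\xi'+n^{-1/2}(Jt)^\top t'.
\]
Each term has bounded fourth moment, by \eqref{e:subg}, independence, and $\E\|t\|^4\le n\E\|h\|_4^4\le Cn$. Also $\bar X,\bar Y\to0$ in probability. Passing to a subsequence, it therefore suffices to show that $g=O(n^{-1/2})$ implies $\liminf n\E T_n^2>1$.

We have $n\E T_n^2=\|J\Sigma J\|_F^2/n$ and $\tr(J\Sigma J)=n-o(n)$. For any unit vector $p\perp\one$, it follows that
\begin{equation}\label{e:second}
n\E T_n^2=1+o(1)+\frac{\|J\Sigma J-J\|_F^2}n\ge1+o(1)+\frac{(\E(p^\top X)^2-1)^2}n.
\end{equation}
Choose $p$ with $Qp=(1-g)p$, and put $V=p^\top X$. Then $\|p\|_\infty\le2\max_i\|Q_i\|\le C/\sqrt n$ and $|V|\le2\|h\|\le2n^{1/4}\|h\|_4$. Since $p^\top\xi=gV+p^\top(h-t)$ and $|h_i-t_i|\le|h_i|^3$, H\"older's inequality and \eqref{e:energy} give
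\[
\E|p^\top\xi|\le Cn^{-1/4}\,\E\big(\|h\|_4+\|h\|_4^3\big)\le Cn^{-1/4}.
\]
Let $\chi$ be $V$ clipped to $[-\varepsilon n^{1/4},\varepsilon n^{1/4}]$. The quantity $p_i\partial_i\chi$ is always nonnegative, and it equals $p_i^2$ when $|V|\le\varepsilon n^{1/4}/2$. By \eqref{e:ibp},
\[
(1-\tanh^21)\,\PP\big(|V|\le\varepsilon n^{1/4}/2\big)\le\E[(p^\top\xi)\chi]\le C\varepsilon.
\]
Taking $\varepsilon$ small and fixed gives $\E V^2\ge c\sqrt n$, and \eqref{e:second} finishes the proof.\qed

\section{Conclusion}

The i.i.d.\ limit for the sample correlation extends well beyond dense regular graphs, but it is not determined by the graphon limit. Under Assumptions \ref{a1}--\ref{a3}, it fails at a common low temperature once the local means vary across vertices on the scale $n^{-1/4}$. Degree fluctuations and local clustering can each produce this much variation.

Our results do not cover degrees of order $\log^2n$ or smaller, and the threshold for the spectral gap is proved only for dense regular graphs. It remains open how that threshold changes when the graph is also sparse or irregular.

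\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We first record a Gaussian integration bound. Suppose $\E e^{a^\top\zeta}\le e^{v\|a\|^2/2}$ for all $a$. If $M$ is positive semidefinite and $v\|M\|\le1-c$, then
\begin{equation}\label{e:gauss}
\log\E\exp\big(\tfrac12\zeta^\top M\zeta+b^\top\zeta\big)\le\frac v{2c}\big(\tr M+\|b\|^2\big).
\end{equation}
Indeed, for an independent standard Gaussian vector $G$, the expectation equals $\E\exp((M^{1/2}G+b)^\top\zeta)$. This is at most $\det(I-vM)^{-1/2}\exp(\frac v2b^\top(I-vM)^{-1}b)$.

Put $Q^\circ=Q-\operatorname{diag}(\delta)$ and $g_0=\min(g,1)/2$. Then $Q^\circ\one=\one$, and $x^\top Q^\circ x=x^\top Qx$ on $\{\pm1\}^n$. By Weyl's inequality, the eigenvalues of $Q^\circ$ on $\one^\perp$ lie in $[-5/4,1-g_0]$. We write $B_+$ for the positive part of a symmetric matrix $B$.

\medskip
\noindent\textbf{Proof of Lemma \ref{l:field}.}
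For any fixed $\eta>0$, \eqref{e:subg} and Assumption \ref{a2} show that
\begin{equation}\label{e:noise}
\|Q\xi\|_\infty\le\eta
\end{equation}
outside an event of negligible probability. If $\beta\le1$, the identity $h=Q\phi(h)+Q\xi$ then gives $\|h\|_\infty\le(1+o(1))\tanh\|h\|_\infty+\eta$. Taking $\eta$ small proves the lemma in this case.

Let $\beta>1$. We first control most local fields, and then rule out small exceptional sets. Let $\operatorname{Ent}(z)$ be the entropy of a sign with mean $z$. Maximizing $yz+\operatorname{Ent}(z)-y^2/(2\beta)$ in the two possible orders gives
\begin{equation}\label{e:Phi}
\Phi:=\max_{|z|\le1}\Big\{\frac{\beta z^2}2+\operatorname{Ent}(z)\Big\}=\max_y\Big\{\log(2\cosh y)-\frac{y^2}{2\beta}\Big\}.
\end{equation}
The maximizers are $z=\pm m$ and $y=\pm\beta m$. Let $\pi$ be the product measure with means $m$. The Gibbs variational principle applied to $\pi$ gives $Z\ge e^{n\Phi}$.

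\emph{Step 1: most fields are near $m$.}
Let $\omega=\sqrt{\alpha+\sigma^2}$. Then $\|Q^\circ\|_F^2\le n\omega^2$, and $\omega=o(g_0)$ under either set of hypotheses. The positive semidefinite matrix $M=Q^\circ_++g_0(JQ^\circ)^2$ has $\|M\|\le1$, $\|M\|_F^2\le4n\omega^2$ and $\tr M\le2n\omega$. Put $M'=(1-\omega)M$. By Gaussian integration and \eqref{e:Phi},
\[
\sum_xe^{\frac\beta2x^\top M'x}=\E\prod_i2\cosh\big(\sqrt\beta\,((M')^{1/2}G)_i\big)\le e^{n\Phi}\det(I-M')^{-1/2}.
\]
At most $16n\omega^2$ eigenvalues of $M$ exceed $1/2$. Hence
\[
-\log\det(I-M')\le2\tr M+16n\omega^2\log(1/\omega)\le Cn\omega.
\]
Since $x^\top Qx+g_0\|JQ^\circ x\|^2\le x^\top M'x+n\omega$, we get $\E\exp(\frac{\beta g_0}2\|JQ^\circ X\|^2)\le e^{Cn\omega}$. As $g_0n\ge\sqrt n$, the probability that $\|JQ^\circ X\|>\varepsilon'\sqrt n$ is negligible for each fixed $\varepsilon'>0$.

On the complementary event, $X^\top QX\le n\bar X^2+\varepsilon'n$. There are at most $e^{n\operatorname{Ent}(z)}$ configurations with mean $z$. Given $\varepsilon''>0$ and sufficiently small $\varepsilon'$, the part of this event on which $||\bar X|-m|>\varepsilon''$ therefore has exponentially small probability, by \eqref{e:Phi}. Finally, $\|h-\bar X\one-JQ^\circ X\|=\|\delta\|=o(\sqrt n)$. Thus
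\begin{equation}\label{e:global}
\PP\big(\bar X\ge0,\ \|h-m\one\|>\varepsilon'\sqrt n\big)\ \text{ is negligible for every fixed }\varepsilon'>0.
\end{equation}

\emph{Step 2: an exceptional set cannot be very small.}
Fix $\varepsilon_0\in(0,m/2)$ with $\theta:=\phi'(m-\varepsilon_0)<1$. Define
\[
u_i=|h_i-m|,\qquad D=\{i:h_i<m-\varepsilon_0\},\qquad k=|D|.
\]
The symmetric matrix $K=(I-\theta Q)^{-1}$ has nonnegative entries and row sums at most $L=2/(1-\theta)$. We have $h-m\one=Q(\phi(h)-m\one)+m\delta+Q\xi$. On \eqref{e:noise}, this gives the coordinatewise bound $u\le\theta Qu+2Q\one_D+2\eta\one$, and so
\begin{equation}\label{e:u}
u\le2KQ\one_D+2L\eta\one.
\end{equation}
Take $6L\eta\le\min(\varepsilon,\varepsilon_0)$. If $D$ is empty, then $\|u\|_\infty\le\varepsilon$, as required. Otherwise, evaluating \eqref{e:u} at a point of $D$ gives
\begin{equation}\label{e:k}
k\ge\varepsilon_0/(3L\alpha).
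\end{equation}
Under \eqref{e:dense} this forces $k\ge cn$, and \eqref{e:global} finishes the proof. From now on Assumption \ref{a3} holds. By \eqref{e:global} we may assume $k\le\eta n/4$.

\emph{Step 3: a bound on a fixed set.}
We claim that there is $C_1$, independent of $\eta$, such that for each deterministic $S$ with $|S|\le n/2$ and each $t>0$,
\begin{equation}\label{e:local}
\sum_{i\in S}u_i^2\le C_1|S|\Big(\sqrt\alpha+\|\delta\|_\infty^2+\max_{j\notin S}u_j^2\Big)+C_1t
\end{equation}
with probability at least $1-2e^{-t}$.

A unit vector $x$ supported on $S$ satisfies $x^\top Qx\le1-g_0+g_0|S|/n+\|\delta\|_\infty$. Since $B=Q_{SS}$ has nonnegative entries, $\|B\|\le1-g_0/3$. Put
\[
y=X_S-m\one,\qquad b=m\delta_S+Q_{SS^c}(X_{S^c}-m\one),
\]
so that $h_S-m\one=By+b$. Given $X_{S^c}$, the law of $X_S$ has density proportional to $\exp(\frac\beta2y^\top By+\beta b^\top y)$ with respect to $\pi$. The normalizing constant is at least one, by Jensen's inequality.

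By \eqref{e:Phi}, $\E_\pi e^{a^\top y}\le e^{\|a\|^2/(2\beta)}$. This is the Kearns--Saul inequality \cite{ks}; a related comparison with product measures is used in \cite{dm}. Apply \eqref{e:gauss} with $v=1/\beta$ and $M=\beta(B_++g_0B^2/6)$. Here $v\|M\|\le1-g_0/6$, and $\tr M\le C|S|\sqrt\alpha$ because $\|B\|_F^2\le2\alpha|S|$. We obtain
\[
\log\E\big[e^{\beta g_0\|By\|^2/12}\,\big|\,X_{S^c}\big]\le C\big(|S|\sqrt\alpha+\|b\|^2\big).
\]
Thus $\|By+b\|^2\le C(|S|\sqrt\alpha+\|b\|^2+t)$ with probability at least $1-e^{-t}$. Next,
\[
b=m\delta_S+Q_{SS^c}(\phi(h)-m\one)_{S^c}+Q_{SS^c}\xi_{S^c}.
\]
Each entry of the middle term is at most $2\beta\max_{j\notin S}u_j$ in absolute value. By \eqref{e:subg} and \eqref{e:gauss}, the last term has squared norm at most $C(\alpha|S|+t)$ with probability at least $1-e^{-t}$. This proves \eqref{e:local}.

\emph{Step 4: a union bound over few sets.}
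There are too many possibilities for $D$ itself. We enclose it in a set with a short description, following the idea of Sapozhenko's containers (see \cite{galvin}) and Maurey's sampling argument.

Fix a configuration satisfying \eqref{e:noise}, \eqref{e:k} and $k\le\eta n/4$. Sample $N=\lceil8k\alpha\eta^{-2}\log n\rceil$ independent uniform points $j_1,\dots,j_N$ of $D$, and put $z=(k/N)\sum_l\one_{\{j_l\}}$. Each $(Qz)_i$ is a sum of independent nonnegative variables, has mean $(Q\one_D)_i$, and the second moments of its summands total at most $2k\alpha/N$. The lower tail bound for such sums gives
\[
\PP\big((Qz)_i<(Q\one_D)_i-\eta\big)\le\exp\Big(-\frac{\eta^2N}{4k\alpha}\Big)\le n^{-2}.
\]
So some choice of the points satisfies $Q\one_D\le Qz+\eta\one$. For this choice let
\[
S=\{i:(KQz)_i>L\eta\}.
\]
Since $\one^\top KQz\le2Lk$, we have $|S|\le2k/\eta\le n/2$. By \eqref{e:u}, $u_j\le6L\eta\le\varepsilon_0$ for $j\notin S$. In particular $D\subseteq S$.

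Now fix $\eta$ so small that also $72C_1L^2\eta<\varepsilon_0^2/4$, and take $t=\varepsilon_0^2k/(2C_1)$. The left side of \eqref{e:local} is at least $\varepsilon_0^2k$, while the right side is at most $(3\varepsilon_0^2/4+o(1))k$. Hence \eqref{e:local} fails for $S$.

For a given $k$, the set $S$ is determined by $j_1,\dots,j_N$. It therefore belongs to a deterministic family of size at most $n^N$. By \eqref{e:k} and Assumption \ref{a2}, $N\log n\le Ck\alpha\log^2n=o(k)$, uniformly in $k$. The configurations under consideration have total probability at most
\[
\sum_{k\ge\varepsilon_0/(3L\alpha)}2\exp\Big(o(k)-\frac{\varepsilon_0^2k}{2C_1}\Big)\le e^{-c/\alpha},
\]
which is negligible.\qed

\medskip
\noindent\textbf{Proof of Lemma \ref{l:moments}.}
We first show that, for real $f$,
\begin{equation}\label{e:fourth}
\|\partial_if\|_\infty\le a_i\ \text{ for all }i\quad\Longrightarrow\quad\E^+(f-\E^+f)^4\le C\|a\|^4.
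\end{equation}
We compare $\PP^+$ with a contracting Glauber dynamics through its Poisson equation, a method of Bresler and Nagaraj \cite{bn} and Reinert and Ross \cite{rr}. Covariance bounds within a phase are proved under different hypotheses in \cite{ps}.

If $\beta>1$, let $\tilde\phi(y)=\phi(\max(y,m-\varepsilon_0))$, with $\varepsilon_0,\theta$ as above. If $\beta<1$, let $\tilde\phi=\phi$ and $\theta=\beta$. In both cases $\tilde\phi$ is $\theta$-Lipschitz, and $K=(I-\theta Q)^{-1}$ has bounded norm. Consider the chain that resamples each spin $i$ at rate one with mean $\tilde\phi((Qx)_i)$. Its generator is
\[
\mathcal Lf=\sum_i\big(\tilde\phi((Qx)_i)-x_i\big)\partial_if.
\]
Let $P_t$ be its semigroup and $\nu$ its stationary law. Couple two copies with the same clocks and uniform variables. Their vector $p(t)$ of disagreement probabilities satisfies $\dot p\le-(I-\theta Q)p$, and hence $p(t)\le e^{-t(I-\theta Q)}p(0)$. With $f_0=f-\nu(f)$, the function $\Psi=\int_0^\infty P_tf_0\,dt$ therefore satisfies
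\[
-\mathcal L\Psi=f_0,\qquad\|\partial_i\Psi\|_\infty\le(Ka)_i.
\]

Normalize $\|a\|=1$, so that $\|f_0\|_\infty\le2\sqrt n$. By Lemma \ref{l:field}, $f_0=\sum_i\xi_i\partial_i\Psi$ outside a set of negligible $\PP^+$-probability. As $\partial_i\Psi$ does not depend on $x_i$, \eqref{e:ibp} gives
\[
\E^+f_0^{j+1}\le\sum_i(Ka)_i\,\E^+|\partial_i(f_0^j)|+o(1),\qquad j=1,3.
\]
For $j=1$ the right side is at most $a^\top Ka+o(1)\le C$. For $j=3$, use this bound and $|\partial_i(f_0^3)|\le3a_i(|f_0|+2)^2$. This proves \eqref{e:fourth}, and in particular $\|\Sigma\|\le C$.

The variable in \eqref{e:lin} is $\sum_ja_j(\phi(h_j)-\kappa h_j)$. Clip each $h_j$ to $[m-\varepsilon,m+\varepsilon]$, which changes it only with negligible probability. Since $\phi'(m)=\kappa$, the $i$th discrete derivative of the clipped variable is bounded by $C\varepsilon\sum_jQ_{ij}|a_j|$. Its variance is at most $C\varepsilon^2\|a\|^2$ by \eqref{e:fourth}. Letting $\varepsilon\to0$ proves \eqref{e:lin}.

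By \eqref{e:ibp} and Lemma \ref{l:field}, $\E^+\xi$ is negligible and
\[
\Cov^+(a^\top\xi,b^\top X)=(1-m^2)a^\top b+o(\|a\|\|b\|).
\]
Together with \eqref{e:lin}, this gives $\|(I-\kappa Q)\Sigma-(1-m^2)I\|\to0$, which is the claim about $\Sigma$.

Finally let $\beta>1$. We have $\ell_i=\kappa Q_i^\top RQ_i=O(\alpha)$. Uniformly in $i$,
\[
\Var^+(h_i)=(1-m^2)Q_i^\top RQ_i+o(\alpha)=\ell_i/\beta+o(\alpha).
\]
Put $y=\E^+h=Q\mu$. Lemma \ref{l:field} gives $\|y-m\one\|_\infty\to0$, and \eqref{e:fourth} gives $\E^+|h_i-y_i|^3\le C\alpha^{3/2}$. Expand $\phi(h_i)$ about $y_i$, and then about $m$. Since $\phi''(m)=-2\beta\kappa m$,
\[
\mu_i=\E^+\phi(h_i)+o(\alpha)=m+\kappa(y_i-m)-\kappa m\ell_i+o(|y_i-m|+\alpha),
\]
uniformly in $i$. Substituting $y-m\one=Q(\mu-m\one)+m\delta$ and multiplying by $R$ gives
\[
\|\mu-m\one-\kappa mw\|=o\big(\|\mu-m\one\|+\sqrt n(\sigma+\alpha)\big).
\]
As $\|w\|\le C\sqrt n(\sigma+\alpha)$, the term $\|\mu-m\one\|$ on the right can be absorbed.\qed

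\medskip
\noindent\textbf{Proof of Lemma \ref{l:clt}.}
This is a conditionally centered limit theorem of the kind in \cite{cj,deb}. We give a direct proof because we need it within a phase. Let $W=a^\top\xi$. By the mean value theorem,
\[
\partial_jW=a_j-\sum_la_l\,\partial_j\phi(h_l)=a_j-\kappa(Qa)_j+O\Big(\frac{\|h-m\one\|_\infty+\alpha}{\sqrt n}\Big).
\]
So $|\partial_jW|\le C/\sqrt n$, and Lemma \ref{l:field} gives $\sum_ja_j(1-\phi(h_j)^2)\partial_jW\to(1-m^2)v$ in $L^1(\PP^+)$. For bounded $t$ we also have $\partial_je^{\mathrm itW}=\mathrm it(\partial_jW)e^{\mathrm itW}+O(1/n)$. By \eqref{e:ibp}, the characteristic function $\psi_n$ of $W$ satisfies
\[
\psi_n'(t)=\mathrm i\sum_ja_j\E^+[\xi_je^{\mathrm itW}]=-t(1-m^2)v\,\psi_n(t)+o(1),
\]
locally uniformly in $t$. Integrating proves the first claim. If $\beta\ne1$, write
\[
a^\top(X-\mu)=a^\top(I-\kappa Q)(X-\mu)+\kappa(Qa)^\top(X-\mu).
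\]
By Lemma \ref{l:moments} and $\E^+W\to0$, this differs from $W$ by $o(1)$ in $L^2(\PP^+)$.\qed

\medskip
\noindent\textbf{Proof of Lemma \ref{l:crit}.}
Under \eqref{e:dense}, take $M=J$ and $r=J\tanh(h)$. The bound on $r$ is \eqref{e:energy}, whose derivation used only the exact form of \eqref{e:ibp}.

Under Assumptions \ref{a1}--\ref{a3}, let $M$ be the inverse of $I-Q^\circ$ on $\one^\perp$, extended by $M\one=0$. It has bounded norm, and $Ma-a=MQ^\circ a$ for $a\perp\one$. This gives the stated bound on $Ma-a$.

The matrix $M$ is also bounded on $\ell^4$. Indeed, $M=\frac12\sum_{j\ge0}P^jJ$ for the symmetric stochastic matrix $P=(I+Q^\circ)/2$. The norm of $P^jJ$ is at most $(1-g_0/2)^j$ on $\ell^2$ and at most $2$ on $\ell^\infty$. By Riesz--Thorin interpolation, its norms on $\ell^4$ decay geometrically.

Let $\psi(y)=\tanh y-y$ and $z=\operatorname{diag}(\delta)X$. The definition of $\xi$ reads
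\begin{equation}\label{e:critid}
(I-Q^\circ)X=\xi+z+\psi(h).
\end{equation}
Hence $JX=M\xi+r$ with $r=M(z+\psi(h))$. Since $\|z\|^2=n\sigma^2=o(\sqrt n)$, it remains to bound $\psi(h)$. Put $u=h-\bar X\one$. Then
\[
u=Q^\circ JX+z=MQ^\circ\big(\xi+z+\psi(h)-\psi(\bar X)\one\big)+z.
\]
We have $|\psi(h_i)-\psi(\bar X)|\le\max(h_i^2,\bar X^2)|u_i|$. By Lemma \ref{l:field} this is $o_\PP(1)|u_i|$, uniformly in $i$. So $\|u\|_4\le C(\|Q\xi\|_4+\|\delta\|_4)$ with probability tending to one, and \eqref{e:subg} gives
\[
\|u\|_4^4=O_\PP(n\alpha^2+n\sigma^2)=o_\PP(\sqrt n).
\]
Let $U=n^{-1/4}\|u\|_4=o_\PP(n^{-1/8})$. Averaging the coordinates of \eqref{e:critid} yields
\[
c|\bar X|^3\le|\psi(\bar X)|\le O_\PP(n^{-1/2})+\sigma+2\bar X^2U+2U^3.
\]
By Young's inequality, $|\bar X|^3=o_\PP(n^{-1/4})$. Since the entries of $u$ are bounded,
\[
\|\psi(h)\|^2\le\sum_ih_i^6\le C\big(n\bar X^6+\|u\|_4^4\big)=o_\PP(\sqrt n),
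\]
as required.\qed

\end{document}
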